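\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\tr}{tr}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{A Timestep-Robust Preconditioner for the Phase-Field Crystal Equation near Stable Crystals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We construct a preconditioner for large implicit timesteps of the Phase Field Crystal (PFC) equation, discretized by mixed finite elements on a periodic domain in dimension $d=2,3$. It consists of $d+3$ scalar second order solves and uses an elastic displacement as an auxiliary unknown. We prove a GMRES convergence factor that is independent of the timestep width $\tau\ge1$, the grid size and the domain size. The state has to be locally close to a stable crystal, a stable defect or a stable liquid, and its flux and spatial discretization error have to be small compared with $1/\tau$. For symmetric systems, regions where the closeness or the flux condition fails produce a number of outlying eigenvalues bounded by a multiple of their size. In contrast, for the continuous operator at a stable crystal, every positive constant-coefficient preconditioner has condition number at least of order $\tau$, and those of uniform sixth order need at least of order $\sqrt\tau$ iterations in the worst case on large domains. The stability assumption is proved for families of hexagonal and body-centered cubic crystals of small amplitude.
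\end{abstract}

\section{Introduction}
The Phase Field Crystal (PFC) model \cite{Elder2002,Elder2004} describes a solid by a density that has a peak at each atom and evolves on diffusive time scales. Its purpose is the simulation of slow processes, such as elastic relaxation and grain growth, in large samples. An efficient method should therefore take large timesteps when the evolution is slow, at a cost per step that does not grow with the timestep width $\tau$. Convex splitting schemes \cite{Wise2009} are stable for every $\tau$, but have larger truncation errors than schemes that use the true Jacobian, see the discussion in \cite{Park2022}. For the latter, the difficulty moves to the linear solver.

Praetorius and Voigt \cite{PV} introduced a block-preconditioner for the finite element systems of linearized Euler and Rosenbrock schemes, and examined it by Fourier analysis at a constant density. Their iteration counts are nearly independent of the domain size, but grow with $\tau$, e.g.\ from 19 to 47 between $\tau=1$ and $\tau=10$ in 2D. The construction was carried over to higher order models \cite{Thesis} and to amplitude equations \cite{PSV}, where a deterioration with $\tau$ is again reported. Park, Salgado and Wise \cite{Park2022} precondition fully implicit spectral schemes by averaging the coefficients of the Jacobian. Eigenvalue bounds for related fourth order equations are given in \cite{Farrell,Brenner}. These PFC preconditioners all have constant coefficients. We know of no earlier bound for the Jacobian at a crystal that is uniform in both $\tau$ and the domain size.

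The obstruction is elasticity. A slowly varying displacement of a crystal costs almost no energy, whereas a change of its amplitude does. The two perturbations have the same wave numbers, so a constant-coefficient operator cannot separate them. In atomistic models the displacement is the unknown, and Packwood et al.\ \cite{Packwood} showed that a graph Laplacian is a uniform preconditioner for a stable Bravais lattice. This is the closest earlier result. In the PFC model neither atoms nor a reference lattice are given. The soft modes are mixed with infinitely many stiff ones, and they are measured in an $H^{-1}$ metric.

In this paper we add a displacement field to the preconditioner. It is coupled to the density through the current state alone, so that no lattice or orientation has to be detected. Theorem~\ref{thm:main} gives bounds that are uniform in $\tau$, the grid size and the domain size for slowly evolving, well resolved states that are locally close to stable ones. It also bounds the number of eigenvalues that arbitrary defects can displace. Theorem~\ref{thm:lower} shows that constant-coefficient preconditioners cannot have a uniform condition number. Theorem~\ref{thm:ex} verifies the stability assumption for small-amplitude crystals of the two types computed in \cite{PV}.

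The preconditioner is an auxiliary space method \cite{Xu,HX}. Modulating near-null vectors by smooth envelopes is the principle of smoothed aggregation \cite{VMB} and of wave-ray multigrid \cite{BL}, and displacement fields have been used to study mechanical equilibrium in PFC models \cite{Heinonen,Skaugen}. Our stability notions follow those for periodic composites \cite{GMT} and lattice defects \cite{EOS}. The main step of the analysis is to rewrite the Hessian, which has no spectral gap, as a local form in the strain that does have one. A gap can be verified ball by ball, and this makes the constants independent of the domain.

Sections~\ref{s:model} and~\ref{s:disc} describe the model and its discretization. The preconditioner is defined in Section~\ref{s:prec}. Section~\ref{s:conv} contains the convergence theorem and the lower bound, and Section~\ref{s:spec} the spectral analysis that proves the former. Section~\ref{s:ex} treats hexagonal and body-centered cubic (BCC) crystals, and Section~\ref{s:concl} lists what remains open.

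\section{Modelling}\label{s:model}
Let $\Omega$ be a flat torus of dimension $d\in\{2,3\}$ and injectivity radius at least $1$. Functions on $\Omega$ are identified with their periodic extensions. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the $L^2$ product and norm, and $\|\cdot\|_D$ for the $L^2$ norm on a set $D$. The energy and its gradient flow with mobility $m$ are
\begin{gather*}
F(\psi)=\int_\Omega\tfrac12|(1+\Delta)\psi|^2+f(\psi)\,dx,\qquad f(\psi)=\tfrac r2\psi^2+\tfrac14\psi^4,\\
\partial_t\psi=\nabla\cdot(m\nabla\mu),\qquad \mu=(1+\Delta)^2\psi+f'(\psi).
\end{gather*}
The choices $m=\psi-\psi_{\min}$ and $m=1$ are the models PFC1 and PFC2 of \cite{PV}. The Hessian is $H=H_\psi=(1+\Delta)^2+f''(\psi)$, and it satisfies $H\partial_j\psi=\partial_j\mu$. We call $\psi$ \emph{stationary} if $\mu$ is constant. In this case the \emph{translation modes} $\xi\cdot\nabla\psi$, with $\xi$ a constant vector, lie in the kernel of $H$.

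To describe strain, let $G$ be a matrix field and $w$ a scalar field. Set $\nabla_G=(I+G)^{-\top}\nabla$ and $\Delta_G=\nabla_G\cdot\nabla_G$. For a constant $\kappa$ define
\begin{equation}\label{eq:Q}
\begin{split}
e_\psi(G,w)&=\det(I+G)\Big[\tfrac12|(1+\Delta_G)(\psi+w)|^2+f(\psi+w)-\mu\cdot(\psi+w)+\kappa\Big],\\
Q_\psi(G,w)&=\int\frac{d^2}{dt^2}\Big|_{t=0}e_\psi(tG,tw)\,dx .
\end{split}
\end{equation}
Here $\mu$ is the chemical potential of $\psi$. The integral is taken over $\Omega$, over $\R^d$ or over a period cell, according to the fields considered. The integrand is a quadratic form in $(G,\nabla G,w,\nabla w,\nabla^2w)$. Its coefficients are polynomials in the derivatives of $\psi$ up to order four. Thus $Q_\psi$ is bounded in the norm
\[
\|(G,w)\|_X^2=\|G\|_{H^1}^2+\|w\|_{H^2}^2 .
\]
The constant $\kappa$ contributes the null Lagrangian $\kappa\nu(G)$, where $\nu(G)=(\tr G)^2-\tr(G^2)$. Quadratic forms are extended to complex fields as Hermitian forms.

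\begin{defi}\label{def:crystal}
Let $\Psi$ be smooth, stationary and periodic with respect to a lattice $\Gamma$, with $\partial_1\Psi,\dots,\partial_d\Psi$ linearly independent. Let $\Gamma^*$ be the reciprocal lattice. A Bloch field with wave vector $q$ is $e^{iq\cdot x}$ times a $\Gamma$-periodic field. We call $\Psi$ a \emph{stable crystal} if
\begin{itemize}
\item[(S1)] $\langle H_\Psi v,v\rangle>0$ for all Bloch fields $v\ne0$ with $q\notin\Gamma^*$;
\item[(S2)] for some $\kappa$, we have $Q_\Psi(G,v)>0$ for all constant $G$ and periodic $v$, unless $G=0$ and $v$ is a translation mode.
\end{itemize}
\end{defi}
Condition (S1) excludes unstable phonons. Condition (S2) is a form of Born's criterion: the energy per cell has a positive second variation with respect to the shape of the cell and the profile. From now on $\Psi$ and $\kappa$ are fixed.

\begin{defi}\label{def:defect}
A stationary state $\Phi$ on $\R^d$, bounded with all its derivatives, is a \emph{stable defect} if the following holds. For each $R$, its $C^4(B(x,R))$ distance to the set of rotated and translated copies of $\Psi$ tends to zero as $|x|\to\infty$. Moreover $Q_\Phi(\nabla u,w)>0$ whenever $\|(\nabla u,w)\|_X<\infty$ and $w-u\cdot\nabla\Phi$ is not a translation mode.
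\end{defi}
We fix a finite, possibly empty, list of stable defects. The \emph{reference states} are all rotated and translated copies of $\Psi$ and of these defects.

\section{Discrete equations}\label{s:disc}
Let $V_h$ be the space of Lagrange elements of degree $p\ge1$ on a shape-regular simplicial mesh of $\Omega$ with maximal element size $h$. Let $\{\varphi_i\}$ be its basis, $V_h^0$ the subspace of functions with mean zero, $P_h$ the $L^2$ projection and $\Delta_h$ the discrete Laplacian. On $V_h^0$ we put $\|v\|_{-1}^2=((-\Delta_h)^{-1}v,v)$.

With the unknowns $(\mu,\psi,\omega)$, $\omega=\Delta\psi$, a linearized Euler step or a Rosenbrock stage at the state $(\mu_h,\psi_h,\omega_h)$ has the matrix \cite[Section 3]{PV}
\begin{equation}\label{eq:block}
\begin{bmatrix}
\mathbf M&-(1+r)\mathbf M+2\mathbf K+\mathbf N&\mathbf K\\
\tau\mathbf K_+&\mathbf M+\tau\mathbf F&0\\
0&\mathbf K&\mathbf M
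\end{bmatrix}.
\end{equation}
The diagonal coefficient of the Rosenbrock scheme has been absorbed in $\tau$. Here $\mathbf M$ and $\mathbf K$ are the mass and stiffness matrices, and
\[
(\mathbf K_+)_{ij}=(m_h\nabla\varphi_j,\nabla\varphi_i),\qquad \mathbf N_{ij}=-(3\psi_h^2\varphi_j,\varphi_i),\qquad \mathbf F_{ij}=(\varphi_jb_h,\nabla\varphi_i).
\]
The function $m_h$ is the mobility. The drift is $b_h=\nabla\mu_h$ for the Rosenbrock scheme for PFC1, and $b_h=0$ in the other cases.

The first and third unknowns are eliminated by mass matrix solves. The mean of the second is found by testing the second row with $1$. Let $L$ be the operator of $\mathbf K_+$ on $V_h^0$. Applying $(\tau L)^{-1}$ to the remaining equation gives a system $Av=\ell$ on $V_h^0$, where
\begin{equation}\label{eq:A}
\begin{split}
(Av,z)&=\tau^{-1}(L^{-1}v,z)+H_h(v,z)+(vb_h,\nabla L^{-1}z),\\
H_h(v,z)&=((1+\Delta_h)v,(1+\Delta_h)z)+(f''(\psi_h)v,z).
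\end{split}
\end{equation}
No term of \eqref{eq:block} has been dropped. One application of $A$ needs one solve with $\mathbf K_+$ if $b_h=0$ and two otherwise, besides mass matrix solves.

We assume that the discrete state approximates a smooth function $\psi$, with chemical potential $\mu$. Put $\zeta=(1-\Delta)\psi$ and let $\zeta_h\in V_h$ approximate $\zeta$. The natural choice is $\zeta_h=\psi_h-\omega_h$. Throughout, $\tau\ge1$ and
\begin{equation}\label{eq:ass}
\begin{gathered}
\|\psi\|_{C^{p+4}}\le C_0,\qquad C_0^{-1}\le m_h\le C_0,\qquad \sqrt\tau\,\|\zeta_h-\zeta\|_{W^{1,\infty}}\le C_0,\\
\tau\big(h^{2p}+\|\psi_h-\psi\|_{L^\infty}+\|b_h\|_{L^\infty}\big)\le\eps\le1 .
\end{gathered}
\end{equation}
For nodal interpolants, the conditions on $h$, $\psi_h$ and $\zeta_h$ hold as soon as $\tau h^{p+1}$ is small. Unlike a CFL condition, this becomes weaker under refinement. The constants $c,C>0$ below depend only on $r$, the reference states, $C_0$, $p$ and the shape regularity. They never depend on $\tau$, $h$ or $\Omega$.

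\section{Preconditioning the linear systems}\label{s:prec}
Define
\[
T=(1-\Delta)^{-1},\qquad T_h=(1-\Delta_h)^{-1}P_h,\qquad J=(\tau^{-1}-\Delta_h)^{-1}.
\]
Define the transfer operator $\Pi:V_h^d\to V_h^0$ by $(\Pi u,z)=(\zeta_hu,\nabla z)$ for $z\in V_h$. For a slowly varying displacement $u$, the function $T_h\Pi u$ is a mass-conserving approximation of $-u\cdot\nabla\psi$. We approximate $A^{-1}$ by
\begin{equation}\label{eq:B}
B=T_h\big(-\Delta_hJ+\Pi J\Pi^*\big)T_h ,
\end{equation}
where $J$ acts componentwise. This operator is symmetric and positive definite on $V_h^0$. Let $(\mathbf C_l)_{ij}=(\zeta_h\varphi_j,\partial_l\varphi_i)$. Then $B$ is applied to a load vector $\mathbf b$ by solving
\begin{align*}
(1)\;&(\mathbf M+\mathbf K)\mathbf x=\mathbf b,&
(2)\;&(\tau^{-1}\mathbf M+\mathbf K)\mathbf y=\mathbf K\mathbf x,\\
(3)\;&(\tau^{-1}\mathbf M+\mathbf K)\mathbf u_l=\mathbf C_l^\top\mathbf x,\quad l=1,\dots,d,&
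(4)\;&(\mathbf M+\mathbf K)\mathbf v=\mathbf M\mathbf y+\textstyle\sum_l\mathbf C_l\mathbf u_l .
\end{align*}
Only two matrices are inverted, and neither depends on the state. We assume that these solves are exact.

We first identify the norm $\tn v^2=(B^{-1}v,v)$. Put $\|u\|_\tau^2=\|\nabla u\|^2+\tau^{-1}\|u\|^2$ and, for $g\in L^2(\Omega)$,
\[
N(g)^2=\min_{u\in H^1(\Omega)^d}\ \|g+u\cdot\nabla\zeta\|^2+\|u\|_\tau^2 .
\]
Let a bar denote convolution with a fixed mollifier. Then $\|u-\bar u\|+\|\nabla\bar u\|_{H^p}\le C\|\nabla u\|$. The minimizer $u$ is linear in $g$, and
\begin{equation}\label{eq:split}
\|g+\bar u\cdot\nabla\zeta\|+\|\nabla\bar u\|_{H^p}+\tau^{-1/2}\big(\|\bar u\|+\|g\|\big)\le CN(g).
\end{equation}

\begin{lem}\label{lem:norm}
For $v\in V_h^0$ and $g=(1-\Delta_h)v$ we have
$c\tn v^2\le\tau^{-1}\|v\|_{-1}^2+N(g)^2\le C\tn v^2$.
\end{lem}
\begin{proof}
We have $(-\Delta_hJ)^{-1}=1+\tau^{-1}(-\Delta_h)^{-1}$. The Lagrange multiplier rule, applied to \eqref{eq:B}, gives
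\[
\tn v^2=\min\big\{\|y\|^2+\tau^{-1}\|y\|_{-1}^2+\|u\|_\tau^2:\ g=y+\Pi u,\ y\in V_h^0,\ u\in V_h^d\big\}.
\]
For $u\in V_h^d$,
\[
\Pi u+u\cdot\nabla\zeta=-P_h\big(\zeta_h\dv u+u\cdot\nabla(\zeta_h-\zeta)\big)+(1-P_h)(u\cdot\nabla\zeta).
\]
Writing $u=(u-\bar u)+\bar u$, we bound the last term by $C\|\nabla u\|+Ch^p\|u\|$. With \eqref{eq:ass} and the definition of $\Pi$ we obtain
\[
\|\Pi u+u\cdot\nabla\zeta\|\le C\|u\|_\tau,\qquad \|\Pi u\|_{-1}\le C\|u\| .
\]
Also $\|v\|_{-1}\le\|g\|_{-1}\le\|v\|_{-1}+\|g\|$. Any splitting $g=y+\Pi u$ thus satisfies $N(g)\le\|y\|+C\|u\|_\tau$ and $\|v\|_{-1}\le\|y\|_{-1}+C\|u\|$. This proves the second inequality.

For the first, let $u_h$ be the Scott--Zhang interpolant of the minimizer in $N(g)$, and let $y=g-\Pi u_h$. Then $\|u_h\|_\tau+\|y\|\le CN(g)$. By \eqref{eq:split}, $\|y\|_{-1}\le\|v\|_{-1}+\|g\|+C\|u_h\|\le\|v\|_{-1}+C\sqrt\tau N(g)$.
\end{proof}

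\section{Convergence analysis of the Krylov-subspace method}\label{s:conv}
\subsection{The uniform convergence factor}
\begin{defi}
Given $R$ and $\eps$, a point $x\in\Omega$ is \emph{regular} if $\tau|\nabla\mu(x)|\le\eps$ and one of the following holds on the ball $B(x,R)$:
\begin{itemize}
\item $\psi$ is within $\eps$ of some reference state in the $C^4$ norm ($x$ is \emph{solid});
\item $f''(\psi)\ge C_0^{-1}$ and $|\nabla\psi|\le\eps$ ($x$ is \emph{liquid}).
\end{itemize}
\end{defi}
The reference state may change from ball to ball. Large displacements and rotations across the sample are therefore allowed.

\begin{thm}\label{thm:main}
There are $R,\eps,c,C>0$, independent of $\tau\ge1$, $h$ and $\Omega$, such that \eqref{eq:ass} implies the following.
\begin{itemize}
\item[(a)] If all points are regular, then
\[
(Av,v)\ge c\tn v^2,\qquad |(Av,z)|\le C\tn v\,\tn z\qquad\text{for all }v,z\in V_h^0 .
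\]
In particular, \eqref{eq:block} is invertible. GMRES for $AB$, in the inner product $(B\,\cdot,\cdot)$, reduces the residual in $j$ steps by at least the factor $(1-c^2/C^2)^{j/2}$.
\item[(b)] If $b_h=0$ and the irregular points can be covered by $n$ unit balls, then all but at most $Cn$ eigenvalues of $BA$, counted with multiplicity, lie in $[c,C]$.
\end{itemize}
\end{thm}
The proof is given in Section~\ref{s:spec}. In (b) nothing beyond \eqref{eq:ass} is assumed on the irregular set. It may contain moving or unstable dislocations, grain boundaries and solid-liquid interfaces. If $b_h=0$ in (a), then $A$ is symmetric, and the CG method applies with condition number at most $C/c$.

\begin{rem}
Homogeneous Neumann conditions on a box are included, provided the even extension of the state satisfies the assumptions. Indeed, on the reflected mesh $A$ and $B$ preserve even functions. In step (3), $\mathbf u_l$ then has Dirichlet conditions on the faces normal to the $l$-th axis.
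\end{rem}

\subsection{Constant-coefficient preconditioners}
As in the Fourier analysis of \cite{PV}, we now consider continuous operators with $m=1$, but we linearize at the crystal. Let $\mathcal A=1-\tau\Delta H_\Psi$ act on functions of mean zero on $\Omega_M=\R^d/M\Gamma$, $M\in\mathbb N$. Let $\mathcal P$ be a Fourier multiplier with an even positive symbol, which may depend on $\tau$ and $\Psi$. The operator $\mathcal P^{-1}\mathcal A$ is symmetric with respect to both forms
\[
a(v)=\tau^{-1}\|v\|_{H^{-1}}^2+\langle H_\Psi v,v\rangle,\qquad b(v)=\tau^{-1}\langle\mathcal P(-\Delta)^{-1}v,v\rangle,
\]
where $\|v\|_{H^{-1}}^2=((-\Delta)^{-1}v,v)$. Its condition number is $\sup(a/b)/\inf(a/b)$. Let $k_0$ be half the length of a shortest nonzero vector of $\Gamma^*$. We call $\mathcal P$ \emph{of uniform sixth order} if $\mathcal P(k)/|k|^6$ varies by at most the factor $C_0$ on $\{|k|\ge k_0\}$, and $\log\mathcal P$ is uniformly continuous outside each neighborhood of $0$.

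\begin{thm}\label{thm:lower}
Let $\Psi$ be a stable crystal and $\tau\ge1$.
\begin{itemize}
\item[(a)] For every $\mathcal P$ and $M$, the condition number of $\mathcal P^{-1}\mathcal A$ is at least $c\tau$.
\item[(b)] Let $\mathcal P$ be of uniform sixth order, and let $M$ be sufficiently large, depending on $\tau$ and $\mathcal P$. Then there is an initial error $v$ such that $a(\pi(\mathcal P^{-1}\mathcal A)v)\ge\frac14a(v)$ for all polynomials $\pi$ with $\pi(0)=1$ and degree at most $c\sqrt\tau$.
\end{itemize}
\end{thm}
\begin{rem}
By (b), no Krylov-subspace method halves this error in the energy norm within $c\sqrt\tau$ steps. The Schur complement of the preconditioner $\mathbf P(\mathbf S_{\rm CH})$ of \cite{PV} has the symbol $(1+\tau^{1/2}|k|^2)(1+\tau^{1/4}|k|^2)^2$. It is of uniform sixth order with $C_0=(1+k_0^{-2})^3$ for all $\tau\ge1$.
\end{rem}
\begin{proof}
(a) The function $v=\partial_1\Psi$ has $a(v)\le C|\Omega_M|/\tau$. Some translate $v'$ of $v$ is not in the kernel of $H_\Psi$. Otherwise the kernel would contain a plane wave, and $f''(\Psi)$ would be constant. Thus $a(v')\ge c|\Omega_M|$, while $b(v')=b(v)$.

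(b) We may assume that $\tau$ is large. Rescale $\mathcal P$ so that the symbol of $b$ lies between $|k|^4$ and $C_0|k|^4$ for $|k|\ge k_0$. For $0<|q|\le k_0$, let $\lambda(q)$ be the second min-max value of $a/b$ on Bloch fields with wave vector $q$. It is continuous in $q$. It is an eigenvalue whenever it is below $1/C_0$, because $a-b/C_0$ is nonnegative up to a compact form. All frequencies of such a field, except $q$ itself, have length at least $k_0$.

Fix $q_0$ with $|q_0|=k_0$. By (S1) and ellipticity, $a(v)\ge c\|v\|_{H^2}^2$ for this wave vector. On the hyperplane where the frequency $q_0$ is absent, $b(v)\le C\|v\|_{H^2}^2$. Hence $\lambda(q_0)\ge c$. On the other hand, the fields $e^{iq\cdot x}\xi\cdot\nabla\Psi$ form a space of dimension $d\ge2$ and do not contain the frequency $q$. They satisfy $a\le C(\tau^{-1}+|q|)|\xi|^2$ and $b\ge c|\xi|^2$. Hence $\lambda(q_0/\tau)\le C/\tau$. So $\lambda$ takes every value in an interval $I=[C/\tau,c]$ below $1/C_0$. The wave vectors $\Gamma^*/M$ become dense as $M\to\infty$, so every point of $I$ is a limit of eigenvalues on $\Omega_M$.

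We finish with the classical Chebyshev argument, cf.\ \cite{Greenbaum}. Let $x_0,\dots,x_j$ be the extremal points of the Chebyshev polynomial of degree $j$ for $I$, and let $l_i$ be their Lagrange polynomials. Then $\Theta=\sum_i|l_i(0)|$ is the modulus of this Chebyshev polynomial at $0$. Thus $\Theta\le\cosh(Cj/\sqrt\tau)<2$ for $j=\lfloor c\sqrt\tau\rfloor$ and small $c$. For large $M$ we can move the $x_i$ to eigenvalues and keep $\Theta<2$. Take $a$-orthonormal eigenvectors $v_i$ and put $v=\sum_i(|l_i(0)|/\Theta)^{1/2}v_i$. Then $a(v)=1$, and the Cauchy--Schwarz inequality gives
\[
1=\sum_il_i(0)\pi(x_i)\le\Theta\,a\big(\pi(\mathcal P^{-1}\mathcal A)v\big)^{1/2}.\qedhere
\]
\end{proof}

\section{Spectral analysis of the preconditioner}\label{s:spec}
\subsection{The Hessian in terms of the strain}
We use the convention $(\nabla u)_{ij}=\partial_ju_i$. Divergence and curl act on rows, so that $\|\nabla G\|^2=\|\dv G\|^2+\|\curl G\|^2$.

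\begin{lem}\label{lem:transport}
Let $u,w\in H^2$ and $v=w-u\cdot\nabla\psi$. Then
\begin{equation}\label{eq:transport}
\big|\langle H_\psi v,v\rangle-Q_\psi(\nabla u,w)\big|\le C\int|\nabla\mu|\,\big(|u|^2+|\nabla u|^2+|w|^2\big).
\end{equation}
If $\psi$ is stationary and $\Gamma$-periodic, the left side also vanishes for Bloch fields. In this case, for constant $\bar G$ and $\Gamma$-periodic $u,w$,
\begin{equation}\label{eq:gaugeinv}
Q_\psi(\bar G+\nabla u,w)=Q_\psi(\bar G,w-u\cdot\nabla\psi).
\end{equation}
\end{lem}
\begin{proof}
By density we may take all functions smooth. Define $\psi_t$ by $\psi_t(x+tu(x))=\psi(x)+tw(x)$. Its derivative at $t=0$ is $v$. Since $F'(\psi)=\mu$, the second derivative of $F(\psi_t)-(\mu,\psi_t)$ at $0$ is $\langle Hv,v\rangle$. By a change of variables, the same function equals, up to a constant,
\[
\int e_\psi(t\nabla u,tw)-\int\det(I+t\nabla u)\,\big(\mu(x+tu)-\mu(x)\big)(\psi+tw).
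\]
The last integral has the second derivative $\int\psi\,u\cdot\nabla^2\mu\,u+2(u\cdot\nabla\mu)(w+\psi\dv u)$. One integration by parts gives \eqref{eq:transport}.

For stationary $\psi$, the two forms agree on all test functions on $\R^d$. They therefore define the same differential operator, and so they agree on Bloch fields. Finally, factor the map $x\mapsto x+t\bar Gx+tu$ as $(I+t\bar G)(x+t(I+t\bar G)^{-1}u)$. A change of variables on the cell gives $\int e_\psi(t\bar G+t\nabla u,tw)=\int e_\psi(t\bar G,v_t)$ with $v_t=tv+O(t^2)$. The $O(t^2)$ term does not affect the second derivative, since the first variation of $\int e_\psi$ in its second argument vanishes at $(0,0)$.
\end{proof}

Many pairs $(u,w)$ give the same $v$. We single one out by the gauge condition $\Delta u=w\nabla\psi$. We then treat $G$ as an independent field and impose both constraints by a penalty. For $Z=(G,w)$ and $\Lambda\ge1$ put
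\[
\widehat Q_\psi(Z)=Q_\psi(Z)+\Lambda P_\psi(Z),\qquad P_\psi(Z)=\|\curl G\|^2+\|\dv G-w\nabla\psi\|^2 .
\]
These forms are invariant under rigid motions. They are also local, so the IMS localization formula \cite{CFKS} applies in the following form. Take $\chi\in C_c^\infty(B(0,1))$ with $\int\chi^2=1$, and put $\chi_x=R^{-d/2}\chi((\cdot-x)/R)$ for $R\ge1$. Each derivative that falls on $\chi_x$ gains a factor $1/R$. Hence, for fixed $\Lambda$,
\begin{equation}\label{eq:IMS}
\Big|\int\widehat Q_\psi(\chi_xZ)\,dx-\widehat Q_\psi(Z)\Big|+\Big|\int\|\chi_xZ\|_X^2\,dx-\|Z\|_X^2\Big|\le\frac CR\|Z\|_X^2 .
\end{equation}
Here $Z$ is a field on $\Omega$ or $\R^d$, $x$ ranges over the same set, and $\chi_xZ$ is regarded as a field on $\R^d$.

\begin{lem}\label{lem:garding}
Fix $\Lambda\ge1$. For fields on $\R^d$, and for Bloch fields if $\psi=\Psi$,
\begin{equation}\label{eq:garding}
\widehat Q_\psi(Z)\ge c\|Z\|_X^2-C\|G\|^2-C\|w\|^2 .
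\end{equation}
If $Z$ is supported in $B(x,R)$ for a liquid point $x$, and $\eps$ is small, the last term can be omitted. The constants do not depend on $R$.
\end{lem}
\begin{proof}
The derivative of $\Delta_{tG}$ at $t=0$ is $\Delta'=-2G:\nabla^2-(\dv G)\cdot\nabla$, and its second derivative is affine in $\nabla G$. The part of $\widehat Q_\psi$ that is quadratic in $(\nabla G,\nabla^2w)$ is therefore
\[
\|\Delta w-\dv G\cdot\nabla\psi\|^2+\Lambda\|\dv G\|^2+\Lambda\|\curl G\|^2\ge c\big(\|\nabla G\|^2+\|\nabla^2w\|^2\big).
\]
The other terms are at most $C\|Z\|_X(\|G\|+\|w\|_{H^1})$. Interpolation gives \eqref{eq:garding}.

In the liquid case $\widehat Q_\psi(0,w)\ge\langle Hw,w\rangle\ge c\|w\|_{H^2}^2$, and \eqref{eq:garding} applies to $(G,0)$. The only mixed term that contains both $\nabla G$ and $\nabla^2w$ has the factor $\nabla\psi$, so it is at most $C\eps\|Z\|_X^2$. The other mixed terms are at most $C\|G\|\|w\|_{H^2}$, after one integration by parts where necessary. Young's inequality completes the proof.
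\end{proof}

\begin{lem}\label{lem:gap}
There are $\Lambda,\gamma,\rho>0$ such that every reference state $\Phi$ satisfies
\begin{align}
\int_{B(x,\rho)}|\xi\cdot\nabla\Phi|^2&\ge\gamma|\xi|^2&&\text{for all }x,\xi\in\R^d,\label{eq:nondeg}\\
\widehat Q_\Phi(Z)&\ge\gamma\|Z\|_X^2&&\text{for all }Z\in X(\R^d).\label{eq:gap}
\end{align}
\end{lem}
\begin{proof}
For $\Psi$, \eqref{eq:nondeg} follows from periodicity and linear independence. For a defect it follows on distant balls by Definition~\ref{def:defect}, and then on all balls after increasing $\rho$. Subtracting the mean of $u$ and using Poincar\'e's inequality, we deduce
\begin{equation}\label{eq:poinc}
\|u\|_{B(x,\rho)}^2\le C\big(\|\nabla u\|_{B(x,\rho)}^2+\|u\cdot\nabla\Phi\|_{B(x,\rho)}^2\big).
\end{equation}

\emph{The crystal.} Suppose that \eqref{eq:gap} fails for $\Phi=\Psi$ with $\Lambda=j$ and $\gamma=1/j$, for every $j$. By the Floquet--Bloch decomposition there are Bloch fields $Z_j$ of norm one, with wave vectors $q_j\to q$ along a subsequence, such that $Q(Z_j)+jP(Z_j)\le1/j$. Thus $P(Z_j)\to0$ and $\limsup(Q+P)(Z_j)\le0$. Multiplication by $e^{i(q-q_j)\cdot x}$ changes $Q$, $P$ and the norm by $o(1)$, so we may assume $q_j=q$. By \eqref{eq:garding}, $Q+P$ is coercive up to a compact form. Hence a weak limit $Z=(G,w)$ satisfies
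\begin{equation}\label{eq:limit}
Z\ne0,\qquad \curl G=0,\qquad \dv G=w\nabla\Phi,\qquad Q_\Phi(Z)\le0 .
\end{equation}

If $q\notin\Gamma^*$, then $G=\nabla u$ for a Bloch field $u$. Lemma~\ref{lem:transport} and (S1) give $w=u\cdot\nabla\Phi$. If $q\in\Gamma^*$, then $G=\bar G+\nabla u$ with $\bar G$ constant and $u$ periodic. Now \eqref{eq:gaugeinv} and (S2) give $\bar G=0$ and, after a constant is added to $u$, again $w=u\cdot\nabla\Phi$. In both cases, testing $\Delta u=w\nabla\Phi$ with $u$ gives $\|\nabla u\|^2+\|w\|^2=0$. This contradicts $Z\ne0$.

\emph{A defect.} Let $\Lambda_0\ge1$ be admissible for $\Psi$, and fix a large $R$. In \eqref{eq:IMS}, use the crystal estimate for distant $x$, where $\Phi$ is close to a copy of $\Psi$, and use \eqref{eq:garding} for the remaining $x$. This gives
\[
(Q_\Phi+\Lambda_0P_\Phi)(Z)\ge c\|Z\|_X^2-C\|Z\|_{L^2(B')}^2
\]
for some ball $B'$. The last term is compact. If \eqref{eq:gap} fails for all $\Lambda$ and $\gamma$, we therefore obtain as before a field $Z\in X(\R^d)$ with \eqref{eq:limit}. Then $G=\nabla u$, and Definition~\ref{def:defect} gives $w=u\cdot\nabla\Phi$ after a constant is added to $u$. By \eqref{eq:poinc}, $u\in L^2(\R^d)$. So we may again test with $u$, which gives a contradiction.

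Up to rigid motions there are finitely many reference states, so the constants can be chosen in common.
\end{proof}

\subsection{From local to global stability}
We fix $\Lambda$ as in Lemma~\ref{lem:gap}. The next lemma compares the Hessian with the norm $N$.

\begin{lem}\label{lem:elastic}
There is an $R$ such that the following holds for all small $\eps$, with constants independent of $\eps$. Let the irregular points be covered by $n\ge0$ unit balls. Then there is a subspace of $L^2(\Omega)$ of codimension at most $Cn$ on which, for every $\theta\in(0,1]$,
\[
c\,\theta N(g)^2-C(\theta+\eps)\tau^{-1}\|g\|^2\le\langle H_\psi Tg,Tg\rangle\le CN(g)^2 .
\]
\end{lem}
\begin{proof}
Let $D$ be the closed $R$-neighborhood of the irregular set, $\mathcal L$ the set of liquid points, and $E=D\cup\mathcal L$. For $R\ge\rho+2$ and small $\eps$, the function $\psi$ satisfies \eqref{eq:nondeg} with $\gamma/2$ at every solid point, and hence also \eqref{eq:poinc}. In particular, solid and liquid points are at distance at least $2$. For $y\notin D$ the ball $B(y,R)$ is thus entirely solid or entirely liquid. It follows that $B(x,R)\subset E$ for $x\in\mathcal L$. Integrating \eqref{eq:poinc} over the solid points, we also get
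\begin{equation}\label{eq:globalP}
\|u\|^2\le C\big(\|\nabla u\|^2+\|u\cdot\nabla\psi\|^2+\|u\|_E^2\big).
\end{equation}

\emph{Step 1: localization.} At a solid point, \eqref{eq:gap} gives $\widehat Q_\psi(\chi_xZ)\ge(\gamma-C\eps)\|\chi_xZ\|_X^2$. At liquid and irregular points we use Lemma~\ref{lem:garding}. Fix $R$ so large that the errors in \eqref{eq:IMS} are absorbed. Then every $Z=(G,w)$ on $\Omega$ satisfies
\begin{equation}\label{eq:global}
\widehat Q_\psi(Z)\ge c\|Z\|_X^2-C\|G\|_E^2-C\|w\|_D^2 .
\end{equation}

\emph{Step 2: choice of the displacement.} Let $v=Tg$, and let $u$ minimize
\[
\|v+u\cdot\nabla\psi\|^2+\|\nabla u\|^2+\|u\|_E^2 .
\]
By \eqref{eq:globalP} the minimizer is unique and linear in $g$. Comparison with $u=0$ gives $\|u\|\le C\|g\|$. Put $w=v+u\cdot\nabla\psi$, $G=\nabla u$ and $Z=(G,w)$. The Euler--Lagrange equation is
\[
\Delta u=w\nabla\psi+\mathbf 1_Eu .
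\]
Hence $u,w\in H^2$ and $P_\psi(Z)=\|u\|_E^2$. The cutoff $\vartheta=(1-\operatorname{dist}(\cdot,\mathcal L))_+$ vanishes outside $E$, and its gradient vanishes almost everywhere outside $D$. Testing with $\vartheta^2u$ gives $\|\vartheta G\|^2+\|\vartheta u\|^2\le C\|\vartheta w\nabla\psi\|^2+C\|u\|_D^2$. Therefore
\[
\|u\|_E+\|G\|_E\le C(\delta+\eps\|w\|),\qquad\text{where }\delta=\|u\|_D+\|G\|_D+\|w\|_D .
\]
Now \eqref{eq:global} yields $Q_\psi(Z)\ge c\|Z\|_X^2-C\delta^2$ for small $\eps$. We have $|\nabla\mu|\le\eps/\tau$ outside $D$ and $|\nabla\mu|\le C$ in $D$. So \eqref{eq:transport} gives
\begin{equation}\label{eq:lowerH}
\langle Hv,v\rangle\ge c\|Z\|_X^2-C\delta^2-C\eps\tau^{-1}\|g\|^2 .
\end{equation}

\emph{Step 3: the irregular set.} For small $\sigma$, cover $D$ by at most $C(\sigma)n$ balls of radius $\sigma$, with overlap bounded in terms of $d$. Require that all components of $u$, $G$ and $w$ have mean zero on each ball. These are linear conditions on $g$, and by Poincar\'e's inequality they imply $\delta\le C\sigma\|Z\|_X$. We fix $\sigma$ so that the term $C\delta^2$ in \eqref{eq:lowerH} is absorbed. Next,
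\begin{equation}\label{eq:comm}
(1-\Delta)w=g+u\cdot\nabla\zeta-\Delta u\cdot\nabla\psi-2\nabla u:\nabla^2\psi .
\end{equation}
Thus $N(g)^2\le C(\|Z\|_X^2+\tau^{-1}\|g\|^2)$. Since $\|Z\|_X^2\ge\theta\|Z\|_X^2$, the lower bound follows.

\emph{Step 4: the upper bound.} Use instead the field $\bar u$ of \eqref{eq:split}, and put $\bar w=v+\bar u\cdot\nabla\psi$. Identity \eqref{eq:comm} for this pair gives $\|(\nabla\bar u,\bar w)\|_X\le CN(g)$. Require in addition that $\bar u$ has mean zero on the balls of Step 3, so that $\|\bar u\|_D\le CN(g)$. Then \eqref{eq:transport} and the boundedness of $Q_\psi$ give
\[
\langle Hv,v\rangle\le C\big(\|(\nabla\bar u,\bar w)\|_X^2+\tau^{-1}\|\bar u\|^2+\|\bar u\|_D^2\big)\le CN(g)^2 .\qedhere
\]
\end{proof}

\subsection{The finite element operator}
\begin{lem}\label{lem:fem}
For $v\in V_h$ and $g=(1-\Delta_h)v$ we have $|H_h(v,v)-\langle H_\psi Tg,Tg\rangle|\le C\eps^{1/p}N(g)^2$.
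\end{lem}
\begin{proof}
Put $\mathcal E(s)=\|(T-T_h)s\|_{H^1}$. By C\'ea's lemma, $\mathcal E(s)\le Ch\|s\|$ and $\mathcal E(s)\le Ch^p\|s\|_{H^{p-1}}$. The regularity constants of $T$ do not depend on $\Omega$, as Fourier series show. Galerkin orthogonality gives $|((T-T_h)s,s')|\le\mathcal E(s)\mathcal E(s')$.

Let $V=4+f''(\psi)$. By \eqref{eq:split}, $g$ is the sum of a function with $L^2$ norm at most $CN(g)$ and a function with $H^p$ norm at most $C\sqrt\tau N(g)$. The same then holds for $VTg$. Hence
\[
\mathcal E(g)+\mathcal E(VTg)\le C(h+\sqrt\tau h^p)N(g).
\]
We have $v=T_hg$, $(1+\Delta_h)v=2v-g$ and $(1+\Delta)Tg=2Tg-g$. With $z=(T-T_h)g$, this gives
\[
\langle HTg,Tg\rangle-H_h(v,v)=-4(z,g)+2(z,VTg)-(Vz,z)+\big((f''(\psi)-f''(\psi_h))v,v\big).
\]
Since $\|v\|\le\|g\|\le C\sqrt\tau N(g)$, the right side is at most $C(h^2+\tau h^{2p}+\tau\|\psi-\psi_h\|_{L^\infty})N(g)^2$ in modulus. Now use \eqref{eq:ass}.
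\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $v\in V_h^0$ and $g=(1-\Delta_h)v$. Let $a_0(v)=\tau^{-1}(L^{-1}v,v)+H_h(v,v)$. We have $H_h(v,v)\ge\frac12\|g\|^2-C\|v\|^2$ and $\|v\|^2\le\|v\|_{-1}\|g\|$. Hence there is $C_1\ge1$ with
\[
H_h(v,v)\ge\tfrac14\|g\|^2-C_1(L^{-1}v,v).
\]
Apply this to the fraction $s=1/(2C_1\tau)\le\frac12$ of $H_h$:
\[
a_0(v)\ge(1-s)H_h(v,v)+\frac{\|g\|^2}{8C_1\tau}+\frac{(L^{-1}v,v)}{2\tau}.
\]
Let $g$ lie in the subspace of Lemma~\ref{lem:elastic}. Together with Lemma~\ref{lem:fem} we get
\[
H_h(v,v)\ge(c\theta-C\eps^{1/p})N(g)^2-C(\theta+\eps)\tau^{-1}\|g\|^2 .
\]
Choose first $\theta$ and then $\eps$ small. Then $a_0(v)\ge c(N(g)^2+\tau^{-1}\|v\|_{-1}^2)$. The same two lemmas give the corresponding upper bound. By Lemma~\ref{lem:norm},
\[
c\tn v^2\le a_0(v)\le C\tn v^2
\]
on a subspace of $V_h^0$ of codimension at most $Cn$. The Courant--Fischer principle proves (b).

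For $n=0$ the subspace is $V_h^0$. The drift term satisfies
\[
|(vb_h,\nabla L^{-1}z)|\le C\eps\tau^{-1}\|v\|\|z\|_{-1}\le C\eps\tn v\,\tn z .
\]
Decreasing $\eps$ once more gives the two inequalities of (a). They say that $AB$ has symmetric part at least $c$ and norm at most $C$ in the inner product $(B\,\cdot,\cdot)$. For such an operator the residual bound is the estimate of Eisenstat, Elman and Schultz \cite{EES}.
\end{proof}

\subsection{Critical timestep width}
At a constant density, \cite[Lemma 3]{PV} determines a critical timestep width at which the system becomes singular. Near a stable crystal, Theorem~\ref{thm:main} excludes this for resolved states as long as $\tau\le\eps/\|\nabla\mu\|_{L^\infty}$. This restriction cannot be relaxed by more than a constant factor, whatever the preconditioner.

\begin{lem}
Let $\psi_s=\Psi+s\Delta\Psi$, with chemical potential $\mu_s$. For small $s>0$, the operator $1-\tau\Delta H_{\psi_s}$ on $\R^d/\Gamma$ is singular for some $\tau\ge c/s$ with $\tau\|\nabla\mu_s\|_{L^\infty}\le C$.
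\end{lem}
\begin{proof}
We have $\mu_s=\mu_0+sH_\Psi\Delta\Psi+O(s^2)$ with $\mu_0$ constant, so $\|\nabla\mu_s\|_{L^\infty}\le Cs$. The function $\Delta\Psi$ is nonzero and orthogonal to the translation modes. By (S2) with $G=0$,
\[
\sum_j\langle H_{\psi_s}\partial_j\psi_s,\partial_j\psi_s\rangle=(\nabla\mu_s,\nabla\psi_s)=-s\langle H_\Psi\Delta\Psi,\Delta\Psi\rangle+O(s^2)\le-cs .
\]
So the minimum $\lambda$ of $\langle H_{\psi_s}v,v\rangle/\|v\|_{H^{-1}}^2$ over functions of mean zero is at most $-cs$. It is at least $-Cs$, because $H_\Psi\ge0$, $H_{\psi_s}\ge H_\Psi-Cs$ and $\|v\|^2\le C(\langle H_\Psi v,v\rangle+\|v\|_{H^{-1}}^2)$. Take $\tau=-1/\lambda$.
\end{proof}

\section{Hexagonal and BCC crystals}\label{s:ex}
We now verify Definition~\ref{def:crystal} near onset. The bifurcation argument is standard, and the spectral stability of planar hexagons is studied in \cite{DSSS}. We give a proof that covers (S2) and both dimensions.

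Let $\Gamma^*$ be the triangular lattice for $d=2$ and the face-centered cubic lattice for $d=3$, scaled so that its set $S$ of shortest vectors lies on the unit sphere. Then $\Gamma$ is hexagonal or BCC, and $S$ has $6$ or $12$ elements. In both cases a quadratic form that vanishes on $S$ is zero. Put $U_0=\sum_{k\in S}e^{ik\cdot x}$.

\begin{thm}\label{thm:ex}
Let $45/4<\beta<27/2$. Put $\alpha=15-2\beta$ for $d=2$ and $\alpha=45-4\beta$ for $d=3$. For all small $\eta>0$, the model with $r=-(\alpha+\beta^2/3)\eta$ has a stable crystal
\[
\Psi=\sqrt\eta\,\big(-\beta/3+U\big),\qquad U=U_0+O(\eta).
\]
\end{thm}
For these crystals Theorem~\ref{thm:lower} holds without further assumptions. So does Theorem~\ref{thm:main}(a) for PFC2 at the interpolated crystal, on every $\Omega_M$ and for every $\tau\ge1$, once $\tau h^{p+1}$ is small.

\begin{proof}
\emph{Existence.} The state $\Psi$ is stationary if
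\[
(1+\Delta)^2U+\eta(U^3-\beta U^2-\alpha U)=0 .
\]
Among periodic functions invariant under the point group of $\Gamma$, the kernel of $(1+\Delta)^2$ is spanned by $U_0$. For $k\in S$, the Fourier coefficients $(n_2,n_3)$ of $U_0^2$ and $U_0^3$ are $(2,15)$ for $d=2$ and $(4,45)$ for $d=3$. Lyapunov--Schmidt reduction gives $U=tU_0+O(\eta)$ with $n_3t^3-\beta n_2t^2-\alpha t=O(\eta)$. The left side has the simple root $t=1$. We obtain a branch of smooth even solutions, depending smoothly on $\eta$.

The Hessian is $H=(1+\Delta)^2+\eta W$, with $W=3U^2-2\beta U-\alpha$. Counting pairs in $S$ gives the Fourier coefficients $\widehat W(k)$ at $\eta=0$:
\[
\begin{array}{c|ccccc}
|k|^2&0&1&2&3&4\\\hline
d=2&2\beta+3&6-2\beta&\text{--}&6&3\\
d=3&4\beta-9&12-2\beta&12&6&3
\end{array}
\]

\emph{Reduction of (S1).} By compactness it suffices to treat $(q,\eta)$ near $(q_*,0)$, where $q_*=0$ or $q_*\notin\Gamma^*$. Let $S_*=\{k\in\Gamma^*:|k+q_*|=1\}$. On the Fourier modes outside $S_*$, the form of $H$ is uniformly coercive in $H^2$. Its Schur complement on $\mathbb C^{S_*}$ is
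\[
\mathcal D(q)+\eta\mathcal M(q,\eta),\qquad \mathcal D(q)=\operatorname{diag}\big((1-|k+q|^2)^2\big)\ge0 .
\]
Here $\mathcal M$ is smooth, and $\mathcal M(q,0)=\mathcal M_0=(\widehat W(k-k'))_{k,k'\in S_*}$ does not depend on $q$.

\emph{The case $q_*\notin\Gamma^*$.} We show that $\mathcal M_0$ is positive definite. For $d=2$, two lattice points on a unit circle have distance $1$, $\sqrt3$ or $2$, and in each case the center is a lattice point. So $|S_*|\le1$, and $\widehat W(0)>0$ suffices. For $d=3$ we claim that $|S_*|\le4$. Since $4\beta-9>3\max(12,2\beta-12)$, the matrix $\mathcal M_0$ is then strictly diagonally dominant.

To prove the claim, scale the lattice to the integer points with even coordinate sum. The sphere then has radius $\sqrt2$, and its center is not a lattice point. The squared distance of two lattice points on it is at most $6$, because two points with squared distance $8$ have a lattice midpoint. Suppose that there are five points. Two of them are congruent modulo $2\mathbb Z^3$. After a permutation and a shift of the coordinates, they are $(0,0,\pm1)$ and the lattice consists of the points with odd sum. The center is $(o,0)$, with $o\in\R^2$ a unit vector not on a coordinate axis. Any other point $(y,y_3)$ satisfies
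\[
|y|^2+(|y_3|+1)^2\le6,\qquad 2y\cdot o=|y|^2+y_3^2-1 .
\]
The possible values of $(|y|^2,|y_3|)$ are $(1,0)$, $(2,1)$ and $(5,0)$. The first two force $o$ onto an axis. The third gives $y\cdot o=2$, which has at most two solutions on a circle. So there are at most four points, a contradiction.

\emph{The case $q_*=0$.} Now $S_*=S$. For $d=2$ the matrix $\mathcal M_0$ is circulant. Its eigenvalues, with multiplicities in brackets, are
\[
30-2\beta\ [1],\qquad 4\beta-6\ [2],\qquad 6\beta\ [1],\qquad 0\ [2].
\]
For $d=3$, let $\mathcal G$ be the adjacency matrix of the cuboctahedron $S$. On odd vectors, $\mathcal M_0=4\beta-12+(6-2\beta)\mathcal G$, and $\mathcal G$ has the eigenvalues $\pm2$, each three times. On even vectors, $\mathcal M_0=4\beta-6+(18-2\beta)\mathcal G+24\mathcal X$, where $\mathcal X$ exchanges perpendicular pairs $\pm k$ and $\pm k'$. There the joint eigenvalues of $(\mathcal G,\mathcal X)$ are $(4,1)$, $(0,-1)$ and $(-2,1)$, with multiplicities $1$, $3$ and $2$. So $\mathcal M_0$ has the eigenvalues
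\[
90-4\beta\ [1],\qquad 4\beta-30\ [3],\qquad 8\beta-18\ [2],\qquad 8\beta-24\ [3],\qquad 0\ [3].
\]
In both dimensions $\mathcal M_0\ge0$, with kernel $\mathcal N=\{(k\cdot\xi)_{k\in S}:\xi\in\mathbb C^d\}$.

Since $H(\xi\cdot\nabla U)=0$, the matrix $\mathcal M(0,\eta)$ also annihilates $\mathcal N$. It is uniformly positive on $\mathcal N^\perp$. The reflection $x\mapsto-x$ preserves $W$, sends $q$ to $-q$, and acts as $-1$ on $\mathcal N$. So the form of $\mathcal M(q,\eta)$ on $\mathcal N$ is even in $q$. All $q$-derivatives of $\mathcal M$ are $O(\eta)$. For $z=z_0+z_1\in\mathcal N\oplus\mathcal N^\perp$ we conclude that
\[
z^*\mathcal Mz\ge c|z_1|^2-C\eta|q||z_0||z_1|-C\eta|q|^2|z_0|^2 .
\]
Next, $\sum_{k\in S}(k\cdot q)^2|k\cdot\xi|^2\ge c|q|^2|\xi|^2$, because no nonzero quadratic form vanishes on $S$. Hence, for small $q$,
\[
z^*\mathcal Dz\ge c|q|^2|z_0|^2-C|q|^2|z_1|^2 .
\]
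Therefore $\mathcal D+\eta\mathcal M\ge\eta(\mathcal D+\mathcal M)$ is positive definite for small $q\ne0$ and small $\eta>0$. This proves (S1). At $q=0$, completing the square in the Schur complement gives
\begin{equation}\label{eq:cell}
\langle Hv,v\rangle\ge c\eta\|v\|_{H^2}^2\qquad\text{if }(\hat v(k))_{k\in S}\in\mathcal N^\perp .
\end{equation}

\emph{Proof of (S2).} Normalize the cell to have measure one. By \eqref{eq:gaugeinv} with constant $u$, we may subtract a translation mode from $v$ and assume \eqref{eq:cell}. For constant $G$,
\[
\int e_\Psi(tG,t\sqrt\eta\,v)=\eta\det(I+tG)\big(\kappa_1+\mathcal F(t)-\mathcal F(0)\big),
\]
where $\kappa_1$ can be given any value by the choice of $\kappa$, and, with $\widetilde U=U+tv$,
\[
\mathcal F(t)=\int\tfrac12|(1+\Delta_{tG})\widetilde U|^2+\eta\big(\tfrac14\widetilde U^4-\tfrac\beta3\widetilde U^3-\tfrac\alpha2\widetilde U^2\big).
\]
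We have $(1+\Delta)U=O(\eta)$, and $\Delta'=-2G:\nabla^2$ commutes with $1+\Delta$. With the equation for $U$, this gives $\mathcal F'(0)=O(\eta|G|)$ and
\[
\eta^{-1}Q_\Psi(G,\sqrt\eta\,v)=\langle Hv,v\rangle+\|\Delta'U\|^2+\kappa_1\nu(G)+O\big(\eta|G|^2+\eta|G|\|v\|_{H^2}\big).
\]
Let $G_s$ and $G_a$ be the symmetric and antisymmetric parts of $G$. Then
\[
\|\Delta'U\|^2\ge c\sum_{k\in S}(k\cdot Gk)^2\ge c_1|G_s|^2,\qquad \nu(G)\ge|G_a|^2-|G_s|^2,
\]
with $c_1>0$ independent of $\eta$. Choose $\kappa_1=c_1/2$. By \eqref{eq:cell} and Young's inequality, $\eta^{-1}Q_\Psi(G,\sqrt\eta\,v)\ge c|G|^2+c\eta\|v\|_{H^2}^2$ for small $\eta$.
\end{proof}

\section{Conclusion and outlook}\label{s:concl}
At a stable crystal, the elastic modes force the condition number of every positive constant-coefficient preconditioner to grow with the timestep width. Adding $d$ scalar solves for a displacement removes this growth. The resulting bounds hold on unstructured meshes and on periodic domains of any size, for resolved states that are locally close to stable ones. They extend to timesteps of order $1/\|\nabla\mu\|_{L^\infty}$, at which the linear system itself can become singular.

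Several questions remain open. The constants come from a compactness argument and are not explicit, and we have not tested the method numerically. Whether the assumptions on the state persist along a computed trajectory is a question about the time discretization, which we have not addressed. We have not proved that a particular dislocation satisfies Definition~\ref{def:defect}. For general defects and grain boundaries we bound the number of outlying eigenvalues, and not the number of iterations. Theorem~\ref{thm:main}(b) suggests treating them by a coarse space whose dimension is proportional to the size of the defect set. On curved surfaces translations are no longer exact symmetries, and the displacement problem would have to include the curvature.

\end{document}
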